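\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Pointwise Envelopes for Gaussian Fields:\\A Single-Radius Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Xu's pointwise majorizing-measure theorem. For an anchored centered Gaussian process on a finite set and any prior \(\mu\), with probability at least \(1-\delta\) every index \(x\) satisfies
\[
|X_x|\le 17\int_0^{4\sigma(x)}\sqrt{\log\frac1{\mu(B_d(x,\varepsilon))}}\,d\varepsilon
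+11\,\sigma(x)\sqrt{\log\frac e\delta}.
\]
Up to the constants this inequality is known, and our contribution is the proof. Earlier arguments, including the shortest one through the Garsia--Rodemich--Rumsey lemma, estimate an increment at every scale and add the estimates. We show instead that a violation of the envelope is visible at a single radius, where half of a ball disagrees with half of its double. This makes the analytic work unnecessary: the proof uses the triangle inequality, one moment of a standard normal variable, and Markov's inequality.
\end{abstract}

\tableofcontents

\section{Introduction and Main Results}

The majorizing-measure theorem \citep{fernique1975,talagrand1987} summarizes a Gaussian field by its expected maximum. That summary is too crude for an index which is selected after the field is observed, but which lies where the variance is small or the prior is heavy. Motivated in part by the hypothesis-dependent generalization bounds of \citet{li-xu2026}, \citet[Theorem~1.1]{xu2026} proved a bound suited to this situation. It holds at all indices on one event, and it charges each index for its own variance and for the prior masses of the balls around it.

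Several proofs are now available. The original one applies Fernique's bound and Gaussian concentration to subsets, transfers the prior by a nearest-point map, and then peels twice. \citet{hu-simchi-levi2026} removed the resulting peeling logarithms, and treated far more general tails, by constructing admissible chains from the prior. The revised version of \citet[Section~1.1]{xu2026} observes that the peeling-free bound also follows from the Garsia--Rodemich--Rumsey (GRR) lemma \citep{grr1970} on a metric space. This is the simplest earlier proof that we know, and it is our point of comparison. Related pointwise bounds come from PAC-Bayesian chaining \citep{audibert-bousquet2007} and from codes \citep{maurer2010,chu-raginsky2023}.

Each of these arguments, directly or within a cited lemma, expands \(X_x\) as a sum of increments across scales. We argue from a violation instead. Suppose that the envelope fails at \(x\), and ask which points of a ball around \(x\) have values close to \(X_x\), with a tolerance that grows with the radius. In a very small ball they all do. In the ball that reaches the anchor, at most half of them do, provided the anchor is given half of the mass. The majority therefore changes sides between some radius \(r\) and \(2r\). This produces a product set of pairs with large normalized increments, and Markov's inequality shows that such a set is unlikely to exist.

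In summary, one sign change and one expectation give the theorem at full strength, with explicit constants and without peeling losses. No result on Gaussian suprema, concentration, or chaining is assumed.

\subsection{Main pointwise envelope}

We keep the notation of \citet{xu2026}. The set \(T\) is finite, \(\{X_x\}_{x\in T}\) is a centered Gaussian process, and \(x_0\in T\) is an anchor with \(X_{x_0}=0\) almost surely. Put
\[
d(x,y):=\bigl(\mathbb E|X_x-X_y|^2\bigr)^{1/2},
\qquad
\sigma(x):=d(x,x_0),
\qquad
R_\ast:=\max_{x\in T}\sigma(x).
\]
Distinct points may be at distance zero. We write \(B_d(x,\varepsilon)\) for the closed ball and \(\Delta(T)\) for the probability measures on \(T\). The pointwise Fernique--Talagrand functional of a prior \(\mu\in\Delta(T)\) is
\[
\Phi_\mu(x):=\int_0^{4\sigma(x)}\sqrt{\log\frac1{\mu(B_d(x,\varepsilon))}}\,d\varepsilon\in[0,\infty],
\qquad
\Phi_{\mu,\ast}:=\max_{x\in T}\Phi_\mu(x).
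\]
When \(R_\ast>0\) and \(\Phi_{\mu,\ast}<\infty\), Xu's envelope with parameters \(r_0>0\) and \(s_0\in(0,R_\ast]\) is
\[
\mathcal E_{\mu,r_0,s_0}(x;\delta)
:=\max\{\Phi_\mu(x),r_0\}+\max\{\sigma(x),s_0\}\sqrt{\log\frac{eM_{r_0,s_0}}{\delta}},
\]
where, with \(\log_2^+:=\max\{\log_2,0\}\),
\[
M_{r_0,s_0}:=\bigl(1+\lceil\log_2^+(\Phi_{\mu,\ast}/r_0)\rceil\bigr)\bigl(1+\lceil\log_2(R_\ast/s_0)\rceil\bigr)\ge1 .
\]

\begin{theorem}[Pointwise Gaussian envelope]\label{thm:main}
For every \(\mu\in\Delta(T)\) and every \(\delta\in(0,1)\), with probability at least \(1-\delta\),
\begin{equation}\label{eq:main}
\forall x\in T:\qquad
|X_x|\le 17\,\Phi_\mu(x)+11\,\sigma(x)\sqrt{\log(e/\delta)} .
\end{equation}
Consequently, if \(R_\ast>0\) and \(\Phi_{\mu,\ast}<\infty\), then on the same event, for all \(r_0>0\) and \(s_0\in(0,R_\ast]\),
\begin{equation}\label{eq:xu}
\forall x\in T:\qquad
|X_x|\le 17\,\mathcal E_{\mu,r_0,s_0}(x;\delta)\le 17\,\mathcal E_{\mu,r_0,s_0}(x;\delta/2).
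\end{equation}
\end{theorem}

Display \eqref{eq:xu} contains both the one-sided and the two-sided assertion of \citet[Theorem~1.1]{xu2026}, with \(C=17\). Integrating the tail gives a statement in expectation. In particular, Fernique's upper bound, which is an input to the original proof, is here a consequence.

\begin{corollary}[Bounds in expectation]\label{cor:expectation}
Suppose that \(R_\ast>0\) and \(\Phi_{\mu,\ast}<\infty\). Then
\begin{equation}\label{eq:expectation}
\mathbb E\max_{x:\,\sigma(x)>0}\frac{\bigl(|X_x|-17\,\Phi_\mu(x)\bigr)_+}{\sigma(x)}\le16,
\qquad
\mathbb E\max_{x\in T}|X_x|\le17\,\Phi_{\mu,\ast}+16\,R_\ast .
\end{equation}
\end{corollary}

The matching lower bound for the best prior is due to \citet{talagrand1987}. It is not part of the pointwise theorem, and we neither use nor reprove it.

\paragraph{Remark (why an integral appears).}
In our proof the integral is the tolerance used to decide whether a value is close to \(X_x\). Between \(r\) and \(2r\) the tolerance must grow by about \(r\sqrt{\log(1/\mu(B_d(x,r)))}\) for a change of majority there to be improbable. The change could happen at any radius, so the tolerance must grow at this rate everywhere. The Fernique--Talagrand integral, as a function of its upper limit, does exactly that.

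\paragraph{Relationship to the GRR proof.}
The GRR proof has a probabilistic half and a deterministic half. We keep the first. The exponential sum over pairs, called \(W\) below, goes back to \citet{grr1970}, and the mixture \(\frac12\mu+\frac12\delta_{x_0}\) is used by \citet{xu2026}.

The work lies in the second half, the metric GRR lemma; see \citet{arnold-imkeller1996} and \citet{dalang2007}, and \citet{kwapien-rosinski2004} and \citet{bednorz2007} for refinements. Even on a finite set, its usual proof has five steps:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item average the field over a sequence of balls shrinking to \(x\);
\item bound each difference of consecutive averages in terms of \(W\), by Jensen's inequality;
\item write the value at \(x\) as a telescoping series of these differences;
\item compare the series of bounds with an integral;
\item connect the largest ball to the second point, here the anchor.
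\end{enumerate}
Lemma~\ref{lem:witness} replaces (i), (ii), (iii) and (v) by the choice of one radius, and it needs only one term of (iv). It compares the masses of two sets and never averages the field. As a result it requires no convexity and no linear structure (Appendix~\ref{app:variants}). The lemma is the contrapositive of an anchored, weak-type GRR inequality. Our proof is therefore a shortcut within the GRR approach and is not independent of it. Dyadic radii remain, as the list in which we look for the change of majority.

\paragraph{Earlier uses of half-mass arguments.}
The original proof of \citet{grr1970}, on an interval, also avoids convexity. It selects a sequence of points, each outside two exceptional sets of less than half the available measure, and sums the increments along that sequence. Comparing the masses of our two sets amounts to locating a median of \(|X_y-X_x|\) over a ball. Replacing means by medians is a standard device in the study of oscillation \citep{stromberg1979,heikkinen-kinnunen2018}. What we have not found in the literature is the single-radius argument below, in which the mass of the anchor forces the change of majority and no chain is constructed.

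\subsection{Organization}

Section~\ref{sec:proof} contains the complete proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:expectation}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:variants}, which the main proof does not use, treats other tails and the best coefficient of the confidence term.

\section{Proof of the Pointwise Gaussian Envelope}\label{sec:proof}

We first show, deterministically, that a violation produces a product set of pairs with steep increments. We then exclude all such sets at once. Throughout,
\[
\nu:=\tfrac12\mu+\tfrac12\delta_{x_0}.
\]

\begin{lemma}[Single-radius witness]\label{lem:witness}
Let \(f:T\to\mathbb R\) satisfy \(f(u)=f(v)\) whenever \(d(u,v)=0\). Let \(x\in T\) have \(\sigma(x)>0\), and let \(w:(0,\infty)\to[0,\infty)\) be nonincreasing. Suppose that
\begin{equation}\label{eq:violation}
|f(x)-f(x_0)|>6\int_0^{\sigma(x)/2}w(\varepsilon)\,d\varepsilon .
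\end{equation}
Then there are a radius \(r>0\) and sets \(U,V\subseteq T\), each of \(\nu\)-mass at least \(\frac14\mu(B_d(x,r))\), such that
\[
|f(u)-f(v)|>w(r)\,d(u,v)\qquad\text{for all }u\in U,\ v\in V .
\]
\end{lemma}

\begin{proof}
Put \(G(r):=6\int_0^{r/2}w(\varepsilon)\,d\varepsilon\), which is finite by \eqref{eq:violation} and monotonicity. Split each ball into a near part and a far part:
\[
N_r:=\{y\in B_d(x,r):|f(y)-f(x)|\le G(r)\},
\qquad
F_r:=B_d(x,r)\setminus N_r .
\]
At \(r=\sigma(x)\) the far part contains \(x_0\), by \eqref{eq:violation}, so \(\nu(F_r)\ge\frac12\ge\nu(N_r)\). For small \(r\) the far part is empty, because \(T\) is finite.

Let \(r\) be the first of the radii \(\sigma(x)/2,\sigma(x)/4,\ldots\) at which \(\nu(N_r)\ge\nu(F_r)\). Then \(U:=N_r\) carries at least half of the \(\nu\)-mass of \(B_d(x,r)\), and \(V:=F_{2r}\) carries at least half of that of \(B_d(x,2r)\). Since \(\nu\ge\mu/2\), both masses are at least \(\frac14\mu(B_d(x,r))\). For \(u\in U\) and \(v\in V\) we have \(d(u,v)\le3r\), and hence
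\[
|f(u)-f(v)|>G(2r)-G(r)=6\int_{r/2}^{r}w(\varepsilon)\,d\varepsilon\ge3r\,w(r)\ge w(r)\,d(u,v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After discarding a null set, \(X_{x_0}=0\), and \(X_u=X_v\) whenever \(d(u,v)=0\). Define
\[
W:=\sum_{u,v:\ d(u,v)>0}\nu(u)\,\nu(v)\exp\frac{(X_u-X_v)^2}{4\,d(u,v)^2}.
\]
A standard normal variable \(Z\) has \(\mathbb Ee^{Z^2/4}=\sqrt2\), so \(\mathbb EW\le\sqrt2<3/2\). By Markov's inequality, the event \(\{W<3/(2\delta)\}\) has probability at least \(1-\delta\). We work on this event.

Fix \(x\in T\). If \(\sigma(x)=0\) or \(\Phi_\mu(x)=\infty\), then \eqref{eq:main} is trivial at \(x\). Otherwise \(\mu(B_d(x,r))>0\) for all \(r>0\), and we may set
\[
w(r):=2\sqrt{\log\frac{24}{\delta\,\mu(B_d(x,r))^2}} .
\]
If the sample path \(f(y)=X_y\) satisfied \eqref{eq:violation}, the pairs in \(U\times V\) given by Lemma~\ref{lem:witness} would have \(X_u\ne X_v\), so \(d(u,v)>0\). These pairs alone would give
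\[
W\ge\frac{\mu(B_d(x,r))^2}{16}\,e^{w(r)^2/4}=\frac{3}{2\delta},
\]
which is excluded. Therefore
\[
|X_x|\le6\int_0^{\sigma(x)/2}w(\varepsilon)\,d\varepsilon
\le12\sqrt2\,\Phi_\mu(x)+6\,\sigma(x)\sqrt{\log(24/\delta)},
\]
where we used \(\sqrt{a+b}\le\sqrt a+\sqrt b\). This proves \eqref{eq:main}, since \(12\sqrt2<17\), \(\log(24/\delta)\le(\log24)\log(e/\delta)\), and \(6\sqrt{\log24}<11\). Finally, \eqref{eq:xu} follows from \eqref{eq:main} because \(M_{r_0,s_0}\ge1\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:expectation}]
Let \(S\) be the first maximum in \eqref{eq:expectation}. Theorem~\ref{thm:main} with \(\delta=e^{-t}\) gives \(\mathbb P\{S^2>121(1+t)\}\le e^{-t}\) for every \(t>0\). Hence \(\mathbb ES^2\le242\) and \(\mathbb ES\le16\). The second bound follows from \(\max_x|X_x|\le17\,\Phi_{\mu,\ast}+R_\ast S\).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

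If the pointwise envelope fails anywhere, then half of some ball disagrees with half of its double, and this forces the one random variable \(W\) to be large. The two localizations in Xu's theorem need no separate argument. The complexity is local because only balls centered at the violating index are examined, and the variance is local because the search begins at radius \(\sigma(x)\). Since \(W\) depends on neither the index nor the radius, the failure probability is never divided among shells or scales.

\appendix

\section{Technical Variants and the Sharp Confidence Coefficient}\label{app:variants}

Gaussianity entered only through the expectation of \(W\), and the ratio \(2\) between successive radii was a convenience. We record what the proof gives without these two choices.

\begin{proposition}[General tails]\label{prop:general}
Let \((T,d)\) be a finite pseudometric space, let \(x_0\in T\), and put \(\sigma(x):=d(x,x_0)\). Let \(\{X_x\}_{x\in T}\) take values in a separable metric space \((E,\varrho)\), with \(X_u=X_v\) almost surely whenever \(d(u,v)=0\). Let \(\psi:[0,\infty)\to[1,\infty)\) be an increasing bijection, not necessarily convex, and suppose that for some \(K\ge1\),
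\[
\mathbb E\,\psi\!\left(\frac{\varrho(X_u,X_v)}{d(u,v)}\right)\le K
\qquad\text{whenever }d(u,v)>0 .
\]
Then, for every \(\mu\in\Delta(T)\), \(q>1\) and \(\delta\in(0,1)\), with probability at least \(1-\delta\),
\begin{equation}\label{eq:general}
\forall x\in T:\qquad
\varrho(X_x,X_{x_0})\le\frac{q(q+1)}{q-1}\int_0^{\sigma(x)/q}
\psi^{-1}\!\left(\frac{16K}{\delta\,\mu(B_d(x,\varepsilon))^2}\right)d\varepsilon ,
\end{equation}
where \(\psi^{-1}(\infty):=\infty\).
\end{proposition}

\begin{proof}
Discard the null set on which two points at distance zero have different values, and let
\[
W:=\sum_{u,v:\ d(u,v)>0}\nu(u)\,\nu(v)\,\psi\!\left(\frac{\varrho(X_u,X_v)}{d(u,v)}\right),
\qquad\text{so that }\mathbb EW\le K .
\]
Suppose that \eqref{eq:general} fails at \(x\). Then \(\sigma(x)>0\), and the integrand \(w(\varepsilon)\) in \eqref{eq:general} is finite for all \(\varepsilon>0\). Define \(N_r\) and \(F_r\) as in Lemma~\ref{lem:witness}, using \(\varrho(X_y,X_x)\) and the tolerance
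\[
G(r):=\frac{q(q+1)}{q-1}\int_0^{r/q}w(\varepsilon)\,d\varepsilon .
\]
Let \(r\) be the first of the radii \(\sigma(x)/q,\sigma(x)/q^2,\ldots\) at which \(\nu(N_r)\ge\nu(F_r)\). As before, \(N_r\) and \(F_{qr}\) both have \(\nu\)-mass at least \(\frac14\mu(B_d(x,r))\). For \(u\in N_r\) and \(v\in F_{qr}\),
\[
\varrho(X_u,X_v)>G(qr)-G(r)\ge(q+1)\,r\,w(r)\ge w(r)\,d(u,v).
\]
Thus \(W\ge\frac1{16}\mu(B_d(x,r))^2\,\psi(w(r))=K/\delta\), an event of probability at most \(\delta\).
\end{proof}

\paragraph{Sub-Weibull increments.}
Suppose that \(\mathbb P\{\varrho(X_u,X_v)>t^{1/\alpha}d(u,v)\}\le2e^{-t}\) for all \(t\ge0\). Then the hypothesis holds with \(\psi(z)=e^{z^\alpha/2}\) and \(K=3\). This recovers the finite-index case of \citet[Corollary~2.2]{hu-simchi-levi2026} for every \(\alpha>0\).

\paragraph{The Gaussian confidence term.}
In the setting of Theorem~\ref{thm:main}, take \(\psi(z)=e^{\theta z^2/2}\) and \(K=(1-\theta)^{-1/2}\), where \(0<\theta<1\). Splitting the logarithm in \eqref{eq:general} into three terms gives, with probability at least \(1-\delta\),
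\[
\forall x\in T:\qquad
|X_x|\le\frac{q+1}{(q-1)\sqrt\theta}
\Bigl(2q\,\Phi_\mu(x)+\sigma(x)\sqrt{2\log(16K)}+\sigma(x)\sqrt{2\log(1/\delta)}\Bigr).
\]
For \(q\) large and \(\theta\) close to \(1\), the coefficient of \(\sigma(x)\sqrt{2\log(1/\delta)}\) is arbitrarily close to \(1\). The tail of a single normal variable shows, as \(\delta\to0\), that no coefficient below \(1\) is possible.

\end{document}
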